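# Optimal Grouping for Multi-Step Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Multi-step linear discriminant analysis (LDA) computes a score for each of $q$ subgroups of features and merges the scores by further LDA steps. We ask how the merging should be arranged if no step may take more than $b$ scores. We work in the normal model with known parameters and separable covariance matrix. An arrangement is judged by its worst case over all temporal correlation matrices with condition number at most a fixed $\kappa>1$. We find the sharp error bound for every number of steps from three on, and show that balanced pairwise merging can approach random guessing. As $q\to\infty$, the best arrangement changes abruptly at an explicit threshold for $b$. Above it, using as few levels as possible gives the optimal exponent. Below it, adding one score at a time is asymptotically optimal and retains the fraction $(2\pi+o(1))/((\kappa-1)\log q)$ of the Mahalanobis distance.

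## 1 Introduction

Consider two equally likely normal classes with means $\mu_1\ne\mu_2$ and a common positive definite covariance matrix $\Sigma$. The optimal classifier is given by Fisher's discriminant function

$$\delta(X)=(X-\mu)^T\Sigma^{-1}\alpha,\qquad \alpha=\mu_1-\mu_2,\quad \mu=\tfrac12(\mu_1+\mu_2).$$

Its error rate is $e_1=\Phi(-\Delta/2)$, where $\Delta=(\alpha^T\Sigma^{-1}\alpha)^{1/2}$ is the Mahalanobis distance. In high dimensions one wants to avoid the full matrix $\Sigma$. Bickel and Levina (2004) used the Kantorovich inequality to bound the cost of ignoring all correlations.

Huy, Frenzel and Bandt (2014) proposed to apply LDA in several steps, and analysed the case of two. For spatio-temporal data, they compute one score per time point and then apply LDA to all $q$ scores. For separable covariance they proved that at least the fraction $2\sqrt\kappa/(1+\kappa)$ of $\Delta$ is retained, where $\kappa$ is the condition number of the temporal correlation matrix.

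The second step still inverts a $q\times q$ matrix, so for large $q$ it is natural to divide the scores into subgroups again. This iteration appears in the thesis of Huy (2013), known to us only from its abstract, where subgroup sizes are chosen with regard to the sample size. Kearns et al. (2025) and Bateni et al. (2026) study related networks of least squares predictors. Their positive results let a feature enter many times, whereas in multi-step LDA it enters once.

In this paper we ask which arrangement has the best worst-case error bound when each step may merge at most $b$ scores. A balanced tree is the obvious candidate. It is the right choice for very large $b$, but for bounded $b$ it loses a power of $q$. The deepest possible tree loses only a logarithm, and for bounded $b$ no other tree improves even its leading constant. All results concern known means and covariances.

## 2 Multi-step Linear Discriminant Analysis

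Let $X=[X_1^T,\dots,X_q^T]^T$ with $X_j\in\mathbb R^p$. A *scheme* is a rooted tree $T$ with leaves $1,\dots,q$ in which each inner node has at least two children. Leaf $j$ computes the LDA score of $X_j$. An inner node applies LDA to the scores of its children, omitting those which vanish identically. The score at the root is used for classification, and $e_T$ denotes its error rate.

The *width* of $T$ is the largest number of children of a node. Its *height* is the largest number of inner nodes on a path from the root to a leaf. Thus two-step LDA has height 1. We need two families of schemes.

- In the *balanced scheme* $T_{n,L}$, every inner node has $n$ children and all leaves have depth $L$.
- The *chain* $C_q$ merges leaves 1 and 2, then merges the result with leaf 3, and so on. It has width 2 and height $q-1$.

We write $|z|$ for the Euclidean norm, $|z|_\Sigma=(z^T\Sigma z)^{1/2}$, and $\|\cdot\|$ for the spectral norm. The subtree at node $v$ is $T_v$, and $\alpha_v$ is the corresponding part of $\alpha$.

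**Proposition 1.** *The score at $v$ is $w_v^T(X-\mu)$, with the following weight vector. Let $E_v$ be the span of the children's weight vectors, or the coordinate space of $X_j$ if $v$ is leaf $j$. Then $w_v$ is the unique vector in $E_v$ with*

$$z^T\Sigma w_v=z^T\alpha\quad\text{for all } z\in E_v. \tag{1}$$

*Put $m_v=w_v^T\alpha=|w_v|_\Sigma^2$. Then $z^T\alpha\le\sqrt{m_v}\,|z|_\Sigma$ on $E_v$, and $e_T=\Phi(-\sqrt{m_{\rm root}}/2)$. For each child $v'$ of $v$,*

$$m_v-m_{v'}=|w_v-w_{v'}|_\Sigma^2. \tag{2}$$

*Proof.* If the columns of $W$ are a basis of $E_v$, LDA applied to $W^TX$ has weight vector $W(W^T\Sigma W)^{-1}W^T\alpha$. This is (1). The inequality follows by Cauchy–Schwarz. The score has means $\pm m_v/2$ and variance $m_v$, which gives the error rate. Finally, (1) gives $w_{v'}^T\Sigma w_v=m_{v'}$, and hence (2). ∎

In particular, $w_v=0$ exactly when $\alpha_v=0$. The regression form of (2) is also the main tool of Kearns et al. (2025).

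## 3 Separable Models

We assume $\Sigma=U\otimes V$, with a temporal $q\times q$ factor $U$ and a spatial $p\times p$ factor $V$. For $p=1$ this is no restriction on $\Sigma$. Let $U_0$ be the correlation matrix of $U$. Throughout, $\kappa>1$ is fixed, constants may depend on it, and

$$\rho=\frac{2\sqrt\kappa}{\kappa+1},\qquad \varepsilon=\frac{\kappa-1}{\kappa+1},\qquad \rho^2+\varepsilon^2=1.$$

The *retained fraction* is $\Phi^{-1}(e_T)/\Phi^{-1}(e_1)=\sqrt{m_{\rm root}}/\Delta$. Let $r(T)$ be its infimum over all $p$, $V$, $\alpha\neq0$ and all $U$ for which $U_0$ has condition number at most $\kappa$. So $r(T)$ is the best constant in the bound

$$e_T\le\Phi\big(r(T)\,\Phi^{-1}(e_1)\big).$$

For lower bounds on $r(T)$ we replace $X_j$ by $(\lambda u_{jj}V)^{-1/2}X_j$, where $\lambda\ge1/\kappa$ is the least eigenvalue of $U_0$. No score changes, and afterwards

$$\Sigma=\lambda^{-1}U_0\otimes I,\qquad I\preceq\Sigma\preceq\kappa I,\qquad \Delta\le|\alpha|. \tag{3}$$

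The weight vector of leaf $j$ is then a positive multiple of $\alpha_j$.

For upper bounds we use examples with $p=1$ in which $\Sigma$ has constant diagonal and condition number at most $\kappa$. If $w$ is the final weight vector of such an example, then

$$r(T)\le\frac{w^T\alpha}{|w|_\Sigma\,\Delta}\le\sqrt\kappa\,\cos\angle(w,\alpha). \tag{4}$$

Nodes $v_1,\dots,v_n$, none of which is an ancestor of another, *induce* a scheme: keep their paths to the root, regard the $v_i$ as leaves, and suppress nodes with one child. We say that $T$ *contains* every scheme $T'$ induced by a set of its leaves. In that case $r(T)\le r(T')$, since the other time points can be given independent noise and no signal. A scheme of height $H$ contains $C_{H+1}$.

## 4 Error Bounds for Multi-step LDA

### A Given Number of Steps

The first theorem gives the exact price of each further step. For $L=1$ its bound is that of Huy, Frenzel and Bandt (2014).

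**Theorem 1.** *Every scheme of height at most $L$, where $L\geq1$, satisfies*

$$r(T)\ge r_L:=\frac{\rho^L}{1+\varepsilon\sqrt{1-\rho^{2L-2}}}.$$

*For fixed $L\ge2$ we have $r(T_{n,L})\to r_L$ as $n\to\infty$. If $L\to\infty$ and $n/L\to\infty$, then $r(T_{n,L})=\rho^{(1+o(1))L}$.*

*Proof.* Assume (3) and $q\geq 2$. Put $s_v=w_v^T\alpha/|w_v|$, with $s_v=0$ if $w_v=0$. At an inner node $v$ with $\alpha_v\ne0$, let the columns of $W$ be the nonzero weight vectors of the children, scaled to unit length. They have disjoint supports, so $B=W^T\Sigma W$ has its spectrum in $[1,\kappa]$. The entries of $a=W^T\alpha$ are the children's values of $s$, and $w_v=Wx$ with $Bx=a$.

The Kantorovich inequality states that $(y^TBy)(y^TB^{-1}y)\le\rho^{-2}|y|^4$. With $y=B^{1/2}x$ it gives $s_v=x^TBx/|x|\ge\rho|a|$. By induction, $s_v\ge\rho^l|\alpha_v|$ if $T_v$ has height at most $l$.

At the root, let $\varphi$ be the angle between $z=Wa$ and $\alpha$. Then $\cos\varphi=|a|/|\alpha|\ge\rho^{L-1}$. We pass from this angle to the retained fraction by an inequality of the type of Bauer and Householder (1960). With $s=\sin\varphi$, there are orthonormal coordinates in which

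$$\frac{\alpha}{|\alpha|}=\Big(\sqrt{\tfrac{1-s}2},\sqrt{\tfrac{1+s}2},0,\dots\Big),\qquad \frac{z}{|z|}=\Big(\sqrt{\tfrac{1+s}2},\sqrt{\tfrac{1-s}2},0,\dots\Big). \tag{5}$$

So $z$ is a positive multiple of $P\alpha$, where $P=\operatorname{diag}(1+s,1-s,1,\dots,1)$. The matrix $P^{1/2}\Sigma P^{1/2}$ has condition number at most $\kappa'=\kappa(1+s)/(1-s)$. The Kantorovich inequality for this matrix and the vector $P^{1/2}\alpha$ yields

$$\frac{\sqrt{m_{\rm root}}}{\Delta}\ge\frac{z^T\alpha}{|z|_\Sigma\,\Delta}\ge\frac{2\sqrt{\kappa'}}{1+\kappa'}=\frac{\rho\cos\varphi}{1+\varepsilon\sin\varphi}\ge r_L.$$

For the converse, one covariance matrix has to cause the extreme loss on all levels at once. Let $L/n\to0$. By containment we may take $n$ even. In $\mathbb R^n$ put $f=(1,\dots,1)^T/\sqrt n$, $\tilde f=(1,-1,\dots,1,-1)^T/\sqrt n$, and

$$\Pi=ff^T+\tilde f\tilde f^T,\qquad R=\varepsilon(\tilde f\tilde f^T-ff^T)+\rho(f\tilde f^T+\tilde ff^T).$$

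Then $\|R\|=1$. The diagonal part $D$ of $R$ has entries $\pm2\rho/n$, and $Df=(2\rho/n)\tilde f$. Start with the scalar $S_0=\sigma=-\varepsilon n/(n-2)$, which has modulus at most 1 for large $n$, and define

$$S_l=(I-\Pi)\otimes S_{l-1}+R\otimes I+\tfrac2n I\otimes S_{l-1}-D\otimes I\qquad(1\le l<L),$$

$$S_L=(I-ff^T)\otimes S_{L-1}+ff^T\otimes Z+\tfrac1n I\otimes(S_{L-1}-Z).$$

Here $Z$ is a symmetric matrix of norm 1, chosen below.

All $n$ diagonal blocks of $S_l$ equal $S_{l-1}$, for every $l\le L$. In each formula the first two terms act on orthogonal subspaces. Hence $\max(1,\|S_l\|)$ grows by at most a factor $1+4/n$ per level. Choose $\varepsilon'$ between $\varepsilon e^{-5L/n}$ and $\varepsilon e^{-4L/n}$ such that

$$a=(1+\varepsilon'\sigma)f+\varepsilon'\rho(1-2/n)\tilde f$$

has no zero entry. Then $\Sigma=I+\varepsilon'S_L$ has constant diagonal and spectrum in $[1-\varepsilon,1+\varepsilon]$, so its condition number is at most $\kappa$. Take $\alpha=f\otimes a^{\otimes(L-1)}$.

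Let $u_l=f^{\otimes l}$. We claim for $l<L$ that $u_l^TS_lu_l=\sigma$, and that each node of height $l$ has a nonzero multiple of $u_l$ as weight vector. This is clear for $l=0$. If it holds for $l-1$, then with $W=I\otimes u_{l-1}$,

$$W^TS_lWf=Rf+\tfrac{2\sigma}nf-Df=\sigma f+\rho(1-2/n)\tilde f .$$

Thus $u_l^TS_lu_l=\sigma$ and $W^T(I+\varepsilon'S_l)Wf=a$. The signal at the node is a nonzero multiple of $a^{\otimes l}$, which $W^T$ maps to a nonzero multiple of $a$. So the weight vector is proportional to $Wf=u_l$, and the claim follows.

At the root, $W^T\Sigma W$ is a combination of $I$ and $ff^T$, and $W^T\alpha$ is proportional to $f$. The final weight vector $w$ is therefore proportional to $u_L$. Since $\cos\angle(f,a)\to\rho$, we get $\cos\angle(w,\alpha)=(\rho+o(1))^{L-1}$. Together with (4), this proves the last assertion.

For fixed $L\geq2$, choose coordinates (5) for the pair $a^{\otimes(L-1)}$, $u_{L-1}$, whose angle $\varphi$ satisfies $\cos\varphi\to\rho^{L-1}$. Put $Z=\operatorname{diag}(1,-1,0,\dots,0)$ in these coordinates. On the invariant subspace $f\otimes\mathbb R^{n^{L-1}}$, the matrix $\Sigma$ acts as $I+\varepsilon Z+o(1)$. Hence

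$$|u_L|_\Sigma^2=1+\varepsilon s+o(1),\qquad \Delta^2/|\alpha|^2=(1+\varepsilon s)/\rho^2+o(1),$$

and the retained fraction tends to $r_L$. ∎

### Adding One Score at a Time

For the chain, Theorem 1 gives only an exponentially small bound. The true behaviour is governed by the lower triangular part $\operatorname{Tri}(\cdot)$ of a matrix, diagonal included. We use the theorem of Angelos et al. (1992) that, over nonzero $q\times q$ matrices $E$,

$$\sup_E\|\operatorname{Tri}(E)\|/\|E\|=(1/\pi+o(1))\log q. \tag{6}$$

Oswald (1994) found the same logarithmic effect in the Gauss–Seidel method. The chain differs from a Gauss–Seidel sweep in that each step also rescales all earlier weights, and these rescalings have to be controlled.

**Theorem 2.** *In the model of Sect. 3, the chain retains at least the fraction*

$$\frac1{\kappa\,(11+2\|\operatorname{Tri}(U_0)\|)}. \tag{7}$$

*Its worst case, as $q\to\infty$, is*

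$$r(C_q)=\frac{2\pi+o(1)}{(\kappa-1)\log q}.$$

*Proof.* Assume (3), and omit the leaves with $\alpha_j=0$, which do not change the score. Let the columns of $W$ be the unit weight vectors of the remaining leaves. We use them as coordinates, with standard basis $\iota_1,\iota_2,\dots$. Put $B=W^T\Sigma W$ and $a=W^T\alpha$, so that $|a|=|\alpha|$.

Since $\operatorname{Tri}(B)=W^T(\lambda^{-1}\operatorname{Tri}(U_0)\otimes I)W$, its norm $N$ is at most $\kappa\|\operatorname{Tri}(U_0)\|$. Let $h=(\kappa-1)/2$. The matrix $\lambda^{-1}U_0-(1+h)I$ has norm at most $h$, so (6) also gives $N\le(h/\pi+o(1))\log q$.

Write the weight vector after $k$ leaves as $w_k=c_kw_{k-1}+x_k\iota_k$. Let $m_k=|w_k|_B^2$, with final value $m$. By (1) and (2),

$$a_k=(Bw_k)_k,\qquad (c_k-1)^2|w_{k-1}|^2+x_k^2\le m_k-m_{k-1}. \tag{8}$$

Fix $0<\zeta\le1/8$ and put $\eta=\zeta^2/\kappa$. Divide the indices into consecutive intervals, where an interval starting at $i$ continues as long as $m_k\le(1+\eta)m_i$. The initial values $m_i$ grow geometrically, so their sum is at most $m(1+\eta)/\eta$.

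Consider one interval. For $k>i$ we have $|w_{k-1}|^2\ge m_i/\kappa$, so (8) gives $|c_k-1|\le\zeta$. With $t_i=1$ and $t_k=c_kt_{k-1}$,

$$w_k=t_k(w_i+y_k),\qquad y_k=\sum_{i<j\le k}\frac{x_j}{t_j}\,\iota_j.$$

We show by induction that

$$\frac1{1+2\zeta}\le t_k\le\frac{\sqrt{1+\eta}}{1-2\zeta}. \tag{9}$$

If (9) holds before $k$, then $t_i,\dots,t_k$ are all at least $1/2$. By (8), $|y_k|_B\le2\sqrt{\kappa\eta m_i}=2\zeta\sqrt{m_i}$. Now (9) follows from $t_k=\sqrt{m_k}/|w_i+y_k|_B$.

Let $y$ be the last $y_k$ of the interval. Throughout the interval,

$$a_k=t_k\big(Bw_i+\operatorname{Tri}(B)y\big)_k.$$

Here $|Bw_i|^2\le\kappa m_i$. By (8) and (9), the sum of $|y|^2$ over all intervals is at most $(1+2\zeta)^2m$. Minkowski's inequality gives

$$\Delta\le|a|\le\frac{\sqrt{1+\eta}}{1-2\zeta}\Big(\frac{\kappa\sqrt{1+\eta}}{\zeta}+(1+2\zeta)N\Big)\sqrt m.$$

The choice $\zeta=1/8$ proves (7). The choice $\zeta=(\log q)^{-1/2}$ proves $r(C_q)\ge(\pi-o(1))/(h\log q)$.

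For the converse we construct an example in which the chain discards every second feature. Let $n=\lfloor q/2\rfloor$ be large, $J=\lceil\log n\rceil$ and $F=\{j\in\mathbb N:J\le j\le n/J\}$. Define $n\times n$ matrices by

$$Q_{kl}=\frac2n\sum_{j\in F}\cos\frac{2\pi j(k-l)}n,\qquad G_{kl}=\frac2n\sum_{j\in F}\sin\frac{2\pi j(k-l)}n.$$

The matrix $Q$ is the orthogonal projection onto the frequencies $\pm F$, and its diagonal is constant and at most $2/J$. In the Fourier basis one sees that $G^TG=GG^T=Q$ and $QG=GQ=G$. Both matrices annihilate constant vectors. The indicator $z$ of any interval satisfies

$$z^TQz\le\frac2n\sum_{j\in F}\frac1{\sin^2(\pi j/n)}\le\frac nJ. \tag{10}$$

Let $1_k$ be the indicator of $\{1,\dots,k\}$, and fix $0<\theta<1/2$. Uniformly for $\theta n\le k\le(1-\theta)n$,

$$(G1_k)_k=\sum_{j\in F}\frac{\cos(\pi j/n)-\cos((2k-1)\pi j/n)}{n\sin(\pi j/n)}=\Big(\frac1\pi+o(1)\Big)\log n. \tag{11}$$

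Indeed, the first cosine contributes $(1+o(1))\sum_F1/(\pi j)$. The second has partial sums bounded in terms of $\theta$, and the factors $1/(n\sin(\pi j/n))$ are decreasing and at most $1/(2J)$. By Abel summation it contributes $o(1)$.

Take features $1,\dots,n$ and $1',\dots,n'$ with covariance matrix

$$\Sigma=I+h'\begin{pmatrix}Q&G^T\\G&Q\end{pmatrix},$$

and let them enter the chain in the order $1,1',2,2',\dots$. Choose $h'\in(h-1/n,h]$ such that $1+h'(Q1_k)_k\ne0$ for all $k$. The block matrix is twice a projection, so $\Sigma$ has its spectrum in $[1,\kappa]$. Its diagonal is a constant $\sigma=1+o(1)$.

Extend $1_k$ by zero on the primed features. Put $w_n=1_n$, and let $w_{k-1}$ be the $\Sigma$-orthogonal projection of $w_k$ onto the line through $1_{k-1}$. Then $w_k=t_k1_k$ with $t_k>0$, because $2\cdot1_{k-1}^T\Sigma1_k\ge2k-1-\sigma>0$. Define the signal by

$$\alpha_k=(\Sigma w_k)_k\neq0,\qquad \alpha_{k'}=(\Sigma w_k)_{k'}=h't_k(G1_k)_k.$$

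By induction, $w_k$ is the weight vector of the chain after feature $k$ and also after feature $k'$. In fact, (1) holds for each new coordinate by the definition of $\alpha$. For the previous weight vector it holds at step $k$ because $w_{k-1}^T\Sigma w_k=|w_{k-1}|_\Sigma^2=w_{k-1}^T\alpha$, and at step $k'$ because the vector is unchanged.

Let $m_k=|w_k|_\Sigma^2$, so that $m_n=n$. The projection property gives

$$1-\frac{m_{k-1}}{m_k}\le\frac{|1_k-1_{k-1}|_\Sigma^2}{|1_k|_\Sigma^2}\le\frac\sigma k.$$

With (10) we obtain, uniformly for $k\ge\theta n$,

$$t_k^2\ge\frac{n\prod_{j=k+1}^n(1-\sigma/j)}{k+hn/J}=1-o(1).$$

Let $z$ indicate the features $k'$ with $\theta n\le k\le(1-\theta)n$. By (10) and (11),

$$\Delta\ge z^T\alpha/|z|_\Sigma\ge(1-2\theta-o(1))\,(h/\pi)\sqrt n\,\log n.$$

The retained fraction is $\sqrt n/\Delta$, and $C_q$ contains $C_{2n}$. Letting $\theta\to0$ finishes the proof. ∎

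## 5 Choosing the Subgroups

We now compare all schemes of a given width, including irregular ones. For this we show that losses multiply when schemes are nested, and that a scheme with little nesting has few leaves.

### Nested Schemes

Call an example *neutral* if $p=1$, if $\Sigma$ has unit diagonal and spectrum in $[1-\varepsilon,1+\varepsilon]$, and if the unit vector $u$ along the final weight vector satisfies $\Sigma u=u$. Let $g(T)$ be the supremum of $|\alpha|/u^T\alpha$ over neutral examples. The case $\Sigma=I$ and (4) show that

$$1\le g(T)\le\sqrt\kappa/r(T). \tag{12}$$

**Proposition 2.** *If the nodes $v_1,\dots,v_n$ of $T$ induce $T'$, then*

$$g(T)\ge g(T')\min_i g(T_{v_i}).$$

*Moreover, $g(C_3)\ge\gamma:=(1+\varepsilon^2/4)^{1/2}$, and $g(C_n)\ge c_0\log n$ for a constant $c_0>0$.*

*Proof.* Take neutral examples $(\Sigma_i,\alpha^{(i)},u_i)$ for the $T_{v_i}$, scaled so that $u_i^T\alpha^{(i)}=1$, and a neutral example $(B,a,u)$ for $T'$. With $W=\bigoplus_i u_i$ put

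$$\Sigma=\bigoplus_i\Sigma_i+W(B-I)W^T,\qquad \alpha=(a_1\alpha^{(1)},\dots,a_n\alpha^{(n)}).$$

Any other leaves receive independent noise of variance 1 and no signal.

The diagonal blocks of $\Sigma$ are the $\Sigma_i$. We have $\Sigma W=WB$, and $\Sigma$ agrees with $\bigoplus\Sigma_i$ on the orthogonal complement of the range of $W$. So the spectrum stays in $[1-\varepsilon,1+\varepsilon]$. Node $v_i$ has weight vector $a_iu_i$. Since $W^T\Sigma W=B$ and $W^T\alpha=a$, the final direction is $Wu$, and $\Sigma Wu=Wu$. The first assertion follows from $(Wu)^T\alpha=u^Ta$ and $|\alpha|\ge|a|\min_i|\alpha^{(i)}|$.

For chains, use the order $1,1',2,2',\dots$ again, now with

$$\Sigma=I+\varepsilon\begin{pmatrix}0&G^T\\G&0\end{pmatrix},\qquad \alpha_k=1,\qquad \alpha_{k'}=\varepsilon(G1_k)_k.$$

By (1), the weight vector after $k$ and after $k'$ is $1_k$. Since $\|G\|\le1$ and $G1_n=0$, the example is neutral, and

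$$\big(|\alpha|/u^T\alpha\big)^2=1+\frac1n\sum_k\alpha_{k'}^2.$$

Now (11) gives the logarithmic bound. For the three features $1,1',2$, the same construction with the $1\times2$ matrix $G=(1,-1)/\sqrt2$ gives $\gamma^2$. ∎

Since $T_{2,2}$ contains $C_3$, it follows that

$$r(T_{2,L})\le\sqrt\kappa\,\gamma^{-\lfloor L/2\rfloor}.$$

The same bound holds for $T_{b,L}$, which contains $T_{2,L}$. For fixed $b$ it is a negative power of $q$. Rescaling $\alpha$ does not change the retained fraction. So for every $\kappa>1$ and every fixed $e_1\in(0,1/2)$, the worst-case error of balanced merging with fixed $b$ tends to $1/2$.

**Proposition 3.** *Let $T$ have $q$ leaves, width at most $b$ and height at most $H$, where $b,H\ge2$. Then, for a constant $A$,*

$$\log q\le A\,(1+\log g(T))\log(bH). \tag{13}$$

*For each $\eta>0$ there is $M_0=M_0(\eta,\kappa)$ such that $M\ge M_0$ and $r(T)\ge\rho^M$ imply*

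$$\log q\le(1+\eta)\,M\,\big(\log(bH)+M^3\big). \tag{14}$$

*Proof.* We use two variants of the branching order of Strahler (1957). Fix $n\ge3$. Let $C_n^{(0)}$ be a single leaf, and obtain $C_n^{(j+1)}$ from $C_n$ by replacing each leaf with $C_n^{(j)}$. Let $\beta_n$ be the largest $j$ such that $T$ contains $T_{n,j}$, and $\chi_n$ the largest $j$ such that $T$ contains $C_n^{(j)}$. We claim that

$$q\le n^n\,(n^nbH)^{\beta_n+\chi_n}. \tag{15}$$

A scheme with more than $n^n$ leaves has width at least $n$ or height at least $n-1$, so it contains $T_{n,1}$ or $C_n$. This proves (15) when $\beta_n+\chi_n=0$.

Otherwise, consider the nodes $v$ for which $T_v$ has the same pair $(\beta_n,\chi_n)$ as $T$. They are inner nodes, and they form a set closed under passing to ancestors. This set has at most $n^n$ lowest elements. If it had more, $n$ of them would induce $T_{n,1}$ or $C_n$, contradicting the maximality of $\beta_n$ or $\chi_n$. Hence the set has at most $n^nH$ elements, and these have at most $n^nbH$ children outside the set. Each such child has a smaller value of $\beta_n+\chi_n$, so (15) follows by induction.

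By Proposition 2, $g(T)\ge g(C_n)^{\chi_n}$. For $n=3$ we also have $\beta_3\le2\chi_3+1$, because $T_{3,2}$ contains $C_3$. Thus (15) gives (13).

For (14), take $n=2\lceil M\rceil^2$. As $M\to\infty$ we have $g(C_n)\to\infty$, so (12) gives $\chi_n=o(M)$. For $j=\lceil(1+\eta/2)M\rceil$ and large $M$, Theorem 1 gives $r(T_{n,j})<\rho^M$, and hence $\beta_n<j$. Since $n\log n\le M^3$ for large $M$, (15) gives (14). ∎

### The Best Scheme of a Given Width

For $2\le b\le q$, let $r^*(q,b)$ be the maximum of $r(T)$ over all schemes with $q$ leaves and width at most $b$. The scheme is thus chosen before $U$ and $\alpha$. Put

$$L=\frac{\log q}{\log b},\qquad L_c=\frac{\log\log q}{\log(1/\rho)}.$$

The least possible height is $\lceil L\rceil$.

**Theorem 3.** *Let $\kappa>1$ be fixed, and let $q\to\infty$ with $b=b(q)$.*

*(a) If $L$ tends to a finite non-integer limit $\ell$, then $r^*(q,b)\to r_{\lceil\ell\rceil}$.*

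*(b) If $L\to\infty$ and $\limsup L/L_c\le1$, then $r^*(q,b)=\rho^{(1+o(1))L}$.*

*(c) If $\liminf L/L_c>1$, in particular if $b$ is fixed, then*

$$r^*(q,b)=\frac{2\pi+o(1)}{(\kappa-1)\log q}.$$

*In (a) and (b), every scheme of width at most $b$ and height $\lceil L\rceil$ attains the stated asymptotics. In (c) the chain does. Moreover, in (c), any schemes of width at most $b$ for which $r(T)\log q$ stays bounded away from zero have height $q^{1-o(1)}$.*

*Proof.* The lower bounds follow from Theorems 1 and 2, so we prove the upper bounds. Write $x=\log\log q$ and $K=\exp(x^{-2}\log q)$. By Proposition 2 and (12), a scheme of height $H$ satisfies

$$c_0\log(H+1)\le g(T)\le\sqrt\kappa/r(T). \tag{16}$$

(a) For optimal schemes $r(T)$ is bounded away from zero, so by (16) their height is at most a constant $H$. Fix $n>H+1$. Then $\chi_n=0$. Since $b\to\infty$, (15) gives $\beta_n\ge L-o(1)$. So $T$ eventually contains $T_{n,\lceil\ell\rceil}$, where $\lceil\ell\rceil\ge2$. Let $n\to\infty$ and apply Theorem 1.

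(b) Fix $0<\eta<1$ and put $M=(1-\eta)L$. Suppose that $r(T)\ge\rho^M$ for schemes with arbitrarily large $q$. We have $\rho^M\ge(\log q)^{-1+\eta-o(1)}$, so by (16) their height is eventually at most $K$. Since $L=O(x)$, (14) gives

$$\log q\le(1-\eta^2)L\,(\log b+\log K+L^3)=(1-\eta^2+o(1))\log q,$$

a contradiction.

(c) Let $T$ have width at most $b$, height $H$, and $r(T)\ge c/\log q$ for a fixed $c>0$. Optimal schemes have this property by Theorem 2. It suffices to prove $H\ge q^{1-o(1)}$, since then $r(T)\le r(C_{H+1})$ and Theorem 2 give the upper bound.

We have $g(T)=O(\log q)$, and $r(T)\ge\rho^M$ with $M=L_c+O(1)$. By assumption, $M\log b\le(1-3\eta)\log q$ for some fixed $\eta>0$ and all large $q$. In particular, $\log b=O(x^{-1}\log q)$.

Call a node $v$ *high* if $T_v$ has height greater than $K$, and *low* otherwise. Since $r(T_v)\ge r(T)$, (14) shows that a low node has at most $q^{1-\eta}$ leaves below it. So the root is high.

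Let $T'$ be induced by the lowest high nodes. By (16), each of these has $g(T_v)\ge c_0x^{-2}\log q$. Proposition 2 gives $g(T')=O(x^2)$, and by (16) the height of $T'$ is at most $\exp(O(x^2))$. By (13), the logarithm of the number of leaves of $T'$ is

$$O\big((\log x)(\log b+x^2)\big)=o(\log q).$$

Hence the high nodes are covered by $q^{o(1)}$ paths which start at the root and consist of high nodes.

Every leaf of $T$ belongs to $T_v$ for some low child $v$ of a high node. Call such a child *costly* if $g(T_v)\ge x^3$. On each of the paths, at most $K$ nodes have a costly child. Otherwise, one costly child from each of these nodes would induce a chain with more than $K$ leaves. Proposition 2 would then give $g(T)\ge c_0x^3\log K=c_0x\log q$, which is impossible for large $q$. So the costly children account for at most

$$q^{o(1)}\,Kb\,q^{1-\eta}=o(q)$$

leaves.

By (13), each of the other low children has at most $\exp(O(\log x\cdot\log(bK)))=q^{o(1)}$ leaves below it. There are at most $q^{o(1)}Hb$ such children. Therefore $(1-o(1))q\le Hq^{o(1)}$, as required. ∎

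**Remark 1.** If a large number of scores has to be merged in steps of bounded size, the worst-case criterion recommends adding them one at a time. Steps of size 2 are then asymptotically as good as steps of any other fixed size.

**Remark 2.** With more information on $U$, (7) gives bounds independent of $q$. For stationary noise in its natural order, $\|\operatorname{Tri}(U_0)\|$ is at most the sum of the absolute autocorrelations over nonnegative lags. For general $U$ one can reorder the time points. Oswald and Zhou (2017, Theorem 3) proved that every Hermitian matrix $E$ has a simultaneous permutation of rows and columns whose strictly lower triangular part has norm at most $A_0\|E\|$, with an absolute constant $A_0$. In the order so obtained for $U_0$, the chain retains at least the fraction $1/(\kappa(13+2A_0\kappa))$, for all $V$ and $\alpha$.

**Remark 3.** The proof of Huy, Frenzel and Bandt (2014) shows that the plain sum of the leaf scores always retains at least the fraction $\rho$. The further losses found here are thus caused by the locally optimal reweighting in the intermediate steps.

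## 6 Conclusion

For known parameters and separable covariance, the error bound of two-step LDA does not depend on the number of time points. Further steps lower the guaranteed fraction geometrically, and balanced merging in small groups can lose almost all information even when $\kappa$ is close to 1. For fixed $\kappa$ and large $q$, the best worst-case bound is attained, in the sense of Theorem 3, by one of two extreme schemes. The flattest is best while it needs fewer than about $\log\log q/\log(1/\rho)$ levels, and the chain is best beyond that point. How estimation error shifts this threshold remains open.
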